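# Counting neighbors in the absence of lattice points

Claude

*Autonomous unpublished manuscript*

## 1 Two tests for an empty simplex

When activities are indivisible, prices can no longer be relied on to recognize an optimal plan. Scarf (1986) proposed that the plan be compared instead with finitely many neighbors, determined by the technology matrix alone. He illustrated the proposal with a problem from the geometry of numbers. Let $n\ge 3$, let $a=(a_1,\dots,a_n)$ be an integer vector with
$$D=a_1+\dots+a_n-1\ge 1,$$
and let $\Delta(a)$ be the convex hull of $a$ and the $n$ unit vectors. This simplex has normalized volume $D$. It is called *empty* if its only lattice points are its vertices.

Scarf considered positive vectors $a$ and gave two tests for emptiness. The first looks through $h=1,\dots,D-1$ for a solution of $\sum_j\lceil ha_j/D\rceil=h+1$. The second uses the set $N(a)$ of neighbors of the origin for the matrix
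$$A=\begin{bmatrix}1&1&\cdots&1\\ D-a_1&-a_1&\cdots&-a_1\\ \vdots&&\ddots&\vdots\\ -a_n&-a_n&\cdots&D-a_n\end{bmatrix},$$
with ties broken lexicographically, and it requires an arithmetic condition.

**Assumption 1.1.** Every $a_j$ is prime to $D$.

Under this assumption, the simplex is empty precisely when some neighbor has coordinate sum zero. Scarf also showed that neighbors are found by rounding the vectors $ha/D$, so that in fixed dimension their number is at most a constant times $D$.

That bound can be very wasteful. Section 6 exhibits simplices of arbitrarily large volume with a bounded number of neighbors. Those simplices, however, are not empty, and it is on the empty simplices that the first test must run to its end. It is therefore natural to ask: *how few neighbors can there be when the simplex is empty?*

We shall give the following answer, in which $n$ is fixed and all constants depend on it.

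1. If $a$ is positive and $\Delta(a)$ is empty, the number of neighbors has order exactly $D$ (Theorem 3.1). This holds in every dimension and does not require Assumption 1.1. In Scarf's family, the list of neighbors that certifies emptiness is never shorter than the direct search by more than a constant factor.
2. If $a$ has arbitrary signs, Assumption 1.1 holds, and $\Delta(a)$ is empty, the number of neighbors is at least a constant times a positive power of $D$ (Theorem 4.1). Up to lattice equivalence, these are all the empty simplices whose facets are unimodular.
3. In this second class the order is always $D$ when $n=3$ or $4$ (Theorem 5.1). For each $n\ge5$ there are examples of arbitrarily large volume with only $O(D^{6/(n+2)})$ neighbors (Theorem 6.1).

The constants in Theorems 3.1 and 5.1 come from a compactness argument and are not computed. I have not determined the best exponent in the second statement when $n\geq5$.

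Three dimensions are well understood. Empty tetrahedra were classified by White (1964) and by Howe (see Scarf 1985), and the neighbors of matrices with four rows and three columns were described by Scarf (1985) and Shallcross (1992). The case $n=3$ of our theorems follows easily from the classification. In higher dimensions I know of no earlier lower bound of the present kind. Barvinok and Woods (2003) showed that in fixed dimension the neighbors have a short generating function; our results concern their number and are compatible with such a description.

Sankaran and Santos (2021) identified the empty simplices with $a>0$ with the terminal weighted blowups of affine space, and proved that the smallest $a_j$ is bounded in terms of $n$. Their proof replaces the lattice by a closed group of positive dimension, following Lawrence (1991) and Borisov (1999). We borrow this device. The topological argument of Section 4 was suggested by the theorem of Bárány, Howe, and Scarf (1994) that the complex of maximal lattice-free simplices is homeomorphic to Euclidean space.

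## 2 Neighbors in barycentric coordinates

The letters $C$ and $\gamma$ denote positive constants that depend only on $n$ and may change from line to line. Vector inequalities, strict or weak, are meant in every coordinate. We write $x=x^+-x^-$ for the decomposition into positive and negative parts, $e_0,\dots,e_n$ for the unit vectors of $\mathbb R^{n+1}$, and $\mathbf 1$ for their sum.

The *level* of $k\in\mathbb Z^n$ is $h=\sum k_j$. We identify $k$ with $y=Ak/D$, so that
$$y_0=h/D,\qquad y_j=k_j-a_jh/D .$$
These vectors form a lattice $L$ in the hyperplane $H=\{y:\sum y_i=0\}$. The vector $y$ is the change in barycentric coordinates, relative to $\Delta(a)$, produced by the step $k$. The lattice points of $\Delta(a)$ thus correspond to the nonnegative vectors of
$$L+e_0=L+e_1=\dots=L+e_n,$$
and its vertices correspond to the $e_i$.

The edges $e_i-e_j$ generate the sublattice $E=H\cap\mathbb Z^{n+1}$, which consists of the vectors whose level is divisible by $D$. The group $L/E$ is cyclic of order $D$. Assumption 1.1 says that
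$$\text{a vector of } L \text{ with one integer coordinate belongs to } E. \tag{1}$$

Call $b\in\mathbb R^{n+1}$ *free* if there is no $y\in L$ with $y+b>0$. The free vectors form a closed set, invariant under $L$, and any vector below a free vector is free. If $\Delta(a)$ is empty, each $e_i$ is free. Every free vector satisfies
$$\textstyle\sum b_i\le n+1. \tag{2}$$
Otherwise the least integers $y_i>-b_i$ would have a negative sum, and by increasing one of them we would obtain $y\in E$ with $y+b>0$.

The smallest body cut out by the rows of $A$ that contains $0$ and $x$ is $\{y\in H:y+x^-\ge0\}$. A nonzero $x\in L$ will be called a *sure neighbor* if this body contains no lattice points but $0$ and $x$. It will be called a *possible neighbor* if the body has no interior lattice point, that is, if $x^-$ is free. Since $x^+=x^-+x$, it is equivalent to ask that $x^+$ be free.

A tie-breaking rule decides only which boundary points are counted as lying inside the body. Hence $N(a)$ contains all sure neighbors and consists of possible neighbors. Nothing else about $N(a)$ will be used, except that it is not empty. Let $\nu$ be the number of possible neighbors.

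**Lemma 2.1.** *Each class of $L/E$ contains at most $C$ possible neighbors, so that $|N(a)|\le\nu\le CD$. Under Assumption 1.1 we also have $\nu\le C|N(a)|$.*

The first statement holds because, by (2), the possible neighbors lie in a bounded set depending only on $n$.

For the second, it is enough to find a sure neighbor in every nonzero class that contains a possible one. Among the possible neighbors in the class, choose $x$ to minimize $\sum x_i^+=\sum x_i^-$. Suppose that $x_i>0>x_j$, and put $x'=x-e_i+e_j$. If $x_j\le-1$, then $x'^+\le x^+$, and if $x_i\ge1$, then $x'^-\le x^-$. In either case $x'$ is a possible neighbor with a smaller sum. All coordinates of $x$ therefore lie strictly between $-1$ and $1$.

Now let $y\in L$ satisfy $y+x^-\ge0$. Equality holds in some coordinate, so by (1) either $y$ or $y-x$ belongs to $E$. Since $y\ge-x^-$ and $y-x\ge-x^+$, this integer vector has all coordinates greater than $-1$. Its coordinates sum to zero, so it vanishes. Thus $x$ is a sure neighbor, and the lemma is proved.

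## 3 Positive vectors

**Theorem 3.1.** *If $a>0$ and $\Delta(a)$ is empty, then*
$$\gamma D\le |N(a)|\le CD .$$

The upper bound is in Lemma 2.1. For the lower bound we first show that emptiness forces certain roundings of $ha/D$ to be neighbors, and then that these roundings occur at a positive proportion of all levels.

**Lemma 3.2.** *Let $a>0$ and let $\Delta(a)$ be empty. Suppose that the integer $h$ and the index $j$ satisfy*
$$0<h<D/a_j,\qquad \sum_{i=1}^n\lfloor ha_i/D\rfloor=h-1. \tag{3}$$
*Then rounding $ha/D$ up in coordinate $j$, and down in the other coordinates, produces a sure neighbor.*

To see this, put $t=h/D$. The rounded vector has level $h$, and its image $x\in L$ satisfies
$$x_0=t,\qquad x_j=1-a_jt>0,\qquad -1<x_l\le0\quad(l\ne0,j).$$
Let $y\in L$ with $y+x^-\ge0$, and put $z=y-x$. Then
$$z_0\ge-t,\qquad z_j\ge a_jt-1,\qquad z_l\ge0\quad(l\neq 0,j).$$

If $z_0\ge0$, then $z+e_j$ is a lattice point of the simplex whose $j$th coordinate is positive. It must be $e_j$, so $y=x$.

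Otherwise $z_0=-s$ with $0<s\le t$. The number $z_j-a_js$ is an integer, and it is at least $a_j(t-s)-1$. If it were nonnegative, $z+e_0$ would be a lattice point of the simplex with two positive coordinates. It therefore equals $-1$, which forces $s=t$. Then $y$ has level zero and lies in $E$. All its coordinates exceed $-1$, so $y=0$. This proves the lemma.

For Howe's vectors $(1,p,q)$, with $p$ and $q$ coprime, condition (3) holds with $j=1$ at every level from $1$ to $D-1$. A four-dimensional illustration is $a=(6,10,15,q)$ with $q$ prime to $30$, which gives an empty simplex (Sankaran and Santos 2021). Here $D=q+30$, and
$$(1,0,0,h-1),\qquad(0,1,0,h-1),\qquad(0,0,1,h-1)$$
are neighbors for $1\le h<D/30$. In general no classification is available, and we pass to a limit.

**Lemma 3.3.** *Any sequence of empty simplices $\Delta(a)$ with $D\to\infty$, the vectors $a$ being of arbitrary sign, has a subsequence with the following property. If $L_m$ and $D_m$ are its lattices and volumes, there is a nonzero rational subspace $V$ of $H$ such that*

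*(a) the closed group $G=L_m+V$ does not depend on $m$;*

*(b) each nonempty relatively open subset of $G$ contains at least $\delta D_m$ points of $L_m$, for some $\delta>0$ and all large $m$;*

*(c) no $y\in G$ satisfies $y+e_0>0$.*

By a diagonal argument, we may suppose that each $c\in\mathbb Z^{n+1}$ is integer-valued on $L_m$ either for all large $m$ or for no large $m$. The vectors of the first kind form a group $\Gamma$. Let $G$ be the set of points of $H$ at which all members of $\Gamma$ are integral, and let $V$ be the subspace of $H$ on which they all vanish. Since $\Gamma$ is finitely generated, $L_m\subset G$ for large $m$, and $V$ is open in $G$. The compact group $G/E$ has subgroups of unbounded order, so $V\ne0$.

A nontrivial character of $G/E$ has the form $\exp(2\pi i\,c\cdot y)$ with $c\in\mathbb Z^{n+1}\setminus\Gamma$. Its average over $L_m/E$ is zero for large $m$. By Weyl's criterion the groups $L_m/E$ become uniformly distributed in $G/E$, which gives (b).

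Applying (b) to the finitely many cosets of $V+E$ in $G$, and discarding initial terms, gives (a). If (c) failed, (b) would put lattice points in the interiors of the simplices. The lemma follows.

We can now prove Theorem 3.1. If the lower bound is false, there is a sequence of empty simplices with $a>0$ and $|N(a)|/D\to0$, and necessarily $D\to\infty$. Apply Lemma 3.3. Passing to a further subsequence, we may suppose that $a/D$ converges to a vector $\alpha$, and that each $a_j$ either is constant or tends to infinity. Let $B$ and $F$ be the corresponding sets of indices.

The origin of $\mathbb Z^n$ has barycentric coordinates
$$p_m=(-1,a_1,\dots,a_n)/D_m\in G+e_0 .$$
These points converge to $p^*=(0,\alpha)\in G+e_0$, and $p^*\ge0$ because $a$ is positive. For large $m$ the vector $v_m=D_m(p^*-p_m)$ belongs to $V$. Its zeroth coordinate is $1$, and its $j$th coordinate is $-a_j$ whenever $\alpha_j=0$.

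Fix one such vector $v=v_m$, and choose a later index $m'$ at which all the $a_j$ with $j\in F$ have increased. For small $\varepsilon>0$, the point
$$p=p^*+\varepsilon(v-v_{m'})\in G+e_0$$
is positive on $F$ and zero on $\{0\}\cup B$. If $B$ were empty, $p+tv$ would be strictly positive for small $t>0$, contrary to (c). (This step recovers the bound of Sankaran and Santos mentioned in Section 1.)

Choose $j\in B$, and consider $x=e_j-p+tv\in G$ for small $t>0$. We have $x_0=t$ and $x_j=1-a_jt$. The other coordinates are negative: they equal $-a_lt$ on $B$ and are close to $-p_l$ on $F$. There are at least two of them and their sum is at least $-1$, so each exceeds $-1$. The relatively open set
$$\{x\in G:\ 0<x_0<1/a_j,\quad 0<x_j<1,\quad -1<x_l<0\ \ (l\ne0,j)\}$$
is therefore not empty.

By (b), this set contains at least $\delta D_m$ points of $L_m$. Such a point, of level $h$, is obtained by rounding $ha/D_m$ up in coordinate $j$ and down elsewhere, so (3) holds. By Lemma 3.2 all these points are neighbors. This contradicts the choice of the sequence and establishes Theorem 3.1.

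## 4 Vectors of arbitrary sign

Positivity supplied a lattice point very close to a facet of the simplex, namely the origin. Without it the linear bound can fail, and a different source of neighbors is needed.

**Theorem 4.1.** *Let $a$ be an integer vector satisfying Assumption 1.1. If $\Delta(a)$ is empty, then*
$$|N(a)|\ge\gamma D^{\theta},\qquad \theta=(n+1)^{-3n}.$$

We shall again compare $L$ with a group $G=L+V$, where $V$ is a nonzero rational subspace of $H$. Let $\Omega$ be the set of $b$ for which no $y\in G$ satisfies $y+b>0$. It is invariant under $G$, and all its members are free.

The set $\Omega$ can be described by prices. The nonnegative vectors orthogonal to $V$ form a polyhedral cone, which contains $\mathbf 1$ and spans $V^\perp$. On each extreme ray choose a nonzero integer vector $\pi$ that is integer-valued on $L$. We call these the *price vectors*, and write $|\pi|=\sum\pi_i$. The duality theorem of linear programming gives
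$$\varphi(b):=\max_{y\in G}\ \min_i\,(y+b)_i=\max_{y\in L}\ \min_{\pi}\ \frac{\pi\cdot(y+b)}{|\pi|}. \tag{4}$$
The function $\varphi$ is continuous, $\varphi(b+s\mathbf 1)=\varphi(b)+s$, and $\Omega=\{\varphi\le0\}$. By (4), $\Omega$ is a union of cells of the arrangement of hyperplanes $\pi\cdot b\in\mathbb Z$.

For a nonnegative $b\in\Omega$, define the *height*
$$\eta_j(b)=b_j+\max\{s:\ b+se_j\in\Omega\},$$
which is finite by (2). For the lattice $L$ itself, the corresponding heights are fixed by the coordinates of possible neighbors, and so take finitely many values. For $G$ the situation is different.

**Lemma 4.2.** *If $V\ne0$ and $e_0\in\Omega$, then some $\eta_j$ takes infinitely many values.*

Suppose first that a price vector $\pi$ and a nonzero $v\in V$ have disjoint supports. Let $b$ be small and positive on the support of $v$, and zero elsewhere. Any $y\in G$ with $y+b>0$ would be close to the origin and so lie in $V$. We would then have $\pi\cdot(y+b)=0$, which is impossible. Hence $b\in\Omega$. For small $t$ the vector $b+tv$ is nonnegative, and
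$$\eta_j(b+tv)=\eta_j(b)+tv_j .$$
This settles the first case.

We may now assume that no such pair exists. Put $d=n-\dim V$; since $e_0\in\Omega$, we have $d\ge1$. Let $F$ be the set of zero coordinates of a price vector $\pi$, and let $\mathbb R^F$ be the space of vectors supported on $F$. Because $\pi$ is extreme, its multiples are the only vectors of $V^\perp$ that vanish on $F$. Together with our assumption, this gives
$$\pi^\perp=V\oplus\mathbb R^F,\qquad |F|=d. \tag{5}$$
Let $\omega_\pi:\pi^\perp/V\to\mathbb R^F$ be the resulting isomorphism.

Consider the surface $\Sigma=\{\varphi=0\}/V$. Projection along $\mathbf 1$ maps it homeomorphically onto $\mathbb R^d$ and turns its cells into a locally finite polyhedral subdivision. Call the $d$-dimensional cells *chambers* and the $(d-1)$-dimensional cells *walls*. Each chamber is parallel to $\pi^\perp/V$ for one price vector $\pi$, and we attach the map $\omega_\pi$ to it.

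*There is a wall along which the maps of the two adjacent chambers disagree.* Suppose not. The maps then define a piecewise constant differential form on $\mathbb R^d$, with values in $\mathbb R^{n+1}$, whose tangential components match across every wall. Such a form is closed in the sense of distributions and has a Lipschitz primitive. Thus there is a continuous map $\sigma:\Sigma\to\mathbb R^{n+1}$ that is affine on each closed chamber, with linear part $\omega_\pi$.

For $z\in E$, the segment from $z$ to $z+e_i$ lies in $\{\varphi=0\}$. Indeed, it lies below $z+e_i\in\Omega$, and the choice $y=-z$ shows that $\varphi\ge0$ on it. Divide the segment into intervals, each contained in a closed chamber. The price vector of such a chamber has $\pi_i=0$, so $\omega_\pi(e_i)=e_i$. It follows that
$$\sigma(z+e_i)-\sigma(z)=e_i .$$
Since $z+e_i=(z+e_i-e_j)+e_j$, we obtain $\sigma(z+e_i-e_j)-\sigma(z)=e_i-e_j$. Therefore $\sigma(z)-\sigma(0)=z$ for every $z\in E$. But the rational subspace $V$ contains a nonzero $z\in E$, and this $z$ represents the same point of $\Sigma$ as $0$. The contradiction proves our assertion.

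*Such a wall produces infinitely many heights.* Let $\tau$ be the wall, let $\pi\neq\pi'$ be the adjacent price vectors, and let $F\neq F'$ be their zero sets. If $F\cap F'$ had $d-1$ elements, $\mathbb R^{F\cap F'}$ would map isomorphically onto the space parallel to $\tau$, and the two maps would agree there. Hence $F\setminus F'$ and $F'\setminus F$ each have at least two elements.

Let $u$ represent a point in the relative interior of the chamber of $\pi$. Near $u$, the set $\Omega$ is the half-space $\pi\cdot w\le\pi\cdot u$. Since $\varphi(u)=0$, there is $y\in G$ with $y+u\ge0$. This vector is supported on $F$. For if its $i$th coordinate were positive and $\pi_i>0$, then $u-\varepsilon e_i+\varepsilon^2\mathbf 1$ would lie in the half-space but not in $\Omega$, for small $\varepsilon>0$. Taking limits, we find for every $u\in\tau$ some $y\in G$ such that $b=y+u$ is nonnegative and supported on $F$.

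For a fixed class of $y$ modulo $V$, the map $u\mapsto\omega_\pi(y+u)$ carries the affine hull of $\tau$ onto a hyperplane $\pi'\cdot b=\text{constant}$ in $\mathbb R^F$. No coordinate in $F$ is constant on this hyperplane, because $\pi'$ has two nonzero entries in $F$. There are only countably many classes. For almost every $u\in\tau$, therefore, $b$ is strictly positive on $F$. Choose a point $u$ in the relative interior of $\tau$ for which this and the corresponding statement about $F'$ both hold.

Let $w$ be near $u$, with $\pi\cdot w>\pi\cdot u$. By (5), $w-u$ is congruent modulo $V$ to a small vector of $\mathbb R^F$ plus a positive multiple of $\mathbf 1$. Then $y+w$ is congruent to a strictly positive vector, and $w\notin\Omega$. In the same way, $w\notin\Omega$ if $\pi'\cdot w>\pi'\cdot u$. The chamber of $\pi$ lies in $\Omega$, so it occupies the side of $\tau$ on which $\pi'\cdot w\le\pi'\cdot u$.

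Translating by $y$, we conclude that a vector $w\in\mathbb R^F$ near $b$ belongs to $\Omega$ if and only if $\pi'\cdot w\le\pi'\cdot b$. For distinct $j,l\in F\setminus F'$ and small $t$, this gives
$$\eta_j\bigl(b+t(\pi'_le_j-\pi'_je_l)\bigr)=b_j+t\pi'_l .$$
Lemma 4.2 is proved.

If $L$ is nearly dense in $G$, many neighbors are needed to imitate these varying heights. Put $\rho=(n+1)(n+2)+1$.

**Lemma 4.3.** *Let $\Delta(a)$ be empty and let $V\neq0$. Suppose that $|\pi|\le R$ for all price vectors, and that every point of $G$ is within distance $\varepsilon$ of $L$. Then*
$$\nu\ge\frac{1}{(n+3)\,\varepsilon R^{\rho}} .$$

Call a positive integer $M$ *admissible* if $\varepsilon RM<1$. For admissible $M$, a vector $b\in\frac1M\mathbb Z^{n+1}$ is free if and only if it belongs to $\Omega$. Indeed, if $b\notin\Omega$, then (4) gives $\varphi(b)\ge1/(RM)$, and any $y\in L$ within $\varepsilon$ of a maximizing point of $G$ satisfies $y+b>0$.

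If $M=1$ is not admissible, the lemma follows from $\nu\ge1$. Otherwise $e_0\in\Omega$, and Lemma 4.2 provides an index $j$ such that $b_j$ takes infinitely many values on the bounded set
$$Y=\{b\in\Omega:\ b\ge0,\ \eta_j(b)=b_j\}.$$
Refine the arrangement by adding the hyperplanes $b_i\in\mathbb Z$. The relatively open cell containing $b$ determines the cell containing $b+se_j$ for small $s>0$. Hence $Y$ is a finite union of cells, and $b_j$ is nonconstant on one of them. It is then positive throughout that cell.

Let $q\le n+1$ be the dimension of the cell. Choose affinely independent vertices $b^0,\dots,b^q$ of its closure with $b^0_j\ne b^1_j$. By Cramer's rule each vertex has a denominator at most $R^{n+1}$, so they have a common denominator $Q\le R^{\rho-1}$. Put $M=(\nu+q+1)Q$. The points
$$b=\frac{t\,b^0+(\nu+2-t)\,b^1+b^2+\dots+b^q}{\nu+q+1},\qquad t=1,\dots,\nu+1,$$
lie in the cell and in $\frac1M\mathbb Z^{n+1}$, and their $j$th coordinates are distinct.

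Suppose that $M$ is admissible. Each of these points $b$ is then free, while $b+e_j/M$ is not. Let $s\in[0,1/M)$ be the largest number for which $b+se_j$ is free. Since $L$ is discrete, some $x\in L$ satisfies $x+b+se_j\ge0$, with equality in coordinate $j$. This vector is nonzero, and it is a possible neighbor because $x^-\le b+se_j$. Moreover
$$b_j\le-x_j<b_j+1/M .$$
These $\nu+1$ intervals are disjoint, so we have found more than $\nu$ possible neighbors. Thus $M$ is not admissible, and
$$1\le\varepsilon RM\le(n+3)\,\nu\,\varepsilon R^\rho,$$
as the lemma asserts.

To prove Theorem 4.1, we apply Lemma 4.3 to a chain of subspaces. Let $L^*$ be the group of vectors in $\mathbb Z^{n+1}$ that are integer-valued on $L$. It has index $D$ in $\mathbb Z^{n+1}$, and it represents every integer-valued linear function on $L$. Put $c_0=\mathbf 1$ and $\mu_0=1$. For $d=1,\dots,n$, let $c_d$ be a shortest vector of $L^*$ independent of $c_0,\dots,c_{d-1}$, and let $\mu_d$ be its Euclidean length. Then $\mu_0\le\dots\le\mu_n$, and Hadamard's inequality gives
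$$D\le C\mu_1\cdots\mu_n. \tag{6}$$
We claim that, with $\kappa=(n+1)^3$,
$$\mu_{d+1}\le C\nu\,\mu_d^{\kappa}\qquad(d=0,\dots,n-1). \tag{7}$$

Let $V$ be the common kernel of $c_0,\dots,c_d$. Each extreme ray of the price cone is determined, within the span of these vectors, by the vanishing of $d$ coordinates. It therefore contains a nonzero integer combination of them whose entries are, up to sign, minors of order $d+1$ or zero. We may consequently take $R=C\mu_d^{\,d}$.

The dual of the lattice $L\cap V$ is the orthogonal projection of $L^*$ on $V$. A nonzero projected vector of length $\ell$ comes from a vector of $L^*$ outside the span of $c_0,\dots,c_d$. After subtracting integer multiples of $c_0,\dots,c_d$, that vector has length at most $\ell+C\mu_d$. Hence $\ell\ge\mu_{d+1}-C\mu_d$.

If $\mu_{d+1}\le2C\mu_d$, then (7) is immediate. Otherwise every nonzero dual vector has length at least $\mu_{d+1}/2$. The transference theorem states that the covering radius of a lattice, multiplied by the length of its shortest nonzero dual vector, is at most half its rank (Banaszczyk 1993). We may therefore take $\varepsilon=C/\mu_{d+1}$. Since $d\rho\le\kappa$, Lemma 4.3 gives (7).

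By induction $\mu_d\le C\nu^{1+\kappa+\dots+\kappa^{d-1}}$, and (6) yields $D\le C\nu^{\kappa^n}$. Finally, Assumption 1.1 and Lemma 2.1 allow us to replace $\nu$ by $|N(a)|$. This completes the proof of Theorem 4.1.

## 5 Three and four dimensions

In low dimensions, Assumption 1.1 can take the place of positivity with no loss in the exponent.

**Theorem 5.1.** *Let $n=3$ or $4$, and let $a$ be an integer vector satisfying Assumption 1.1. If $\Delta(a)$ is empty, then $\gamma D\le|N(a)|\le CD$.*

By Lemma 2.1 it is enough to rule out a sequence of such simplices with $\nu/D\to0$. Apply Lemma 3.3 to such a sequence.

Suppose first that $V$ is a line. The index of $E\cap V$ in $L_m\cap V$ is $D_m/[G:V+E]$, so every point of $G$ is within $O(1/D_m)$ of $L_m$. The price vectors can be chosen independently of $m$, and Lemma 4.3 gives a contradiction.

Otherwise $H/V$ has dimension one or two. By Lemma 3.3(c), the image of the simplex is a polytope with vertices in the lattice $G/V$ and no interior lattice point. Such a polytope either has lattice width one or is twice a unimodular triangle (see Iglesias-Valiño and Santos 2021, Example 2.4).

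In the case of width one, the indices split into nonempty sets $I$ and $J$ on each of which every $y\in L_m$ has an integer sum. By (1), neither set is a singleton, so we may suppose that $|I|=2$ and $|J|\le3$. Given a nonzero class of $L_m/E$, reduce its coordinates modulo one into $(0,1)$ on $I$ and into $(-1,0)$ on $J$. The sum over $I$ is $1$. For at least one of the class and its negative, the sum over $J$ is $-1$, and the reduced vector $x$ belongs to $L_m$.

This $x$ is a possible neighbor. If $y+x^+>0$ with $y\in L_m$, the sums of $y+x^+$ over $I$ and $J$ would be positive integers adding up to $1$. Hence $\nu\ge(D_m-1)/2$, a contradiction.

In the case of the triangle we have $n=4$. The lattice distances from its three sides give nonnegative integer vectors $c,c',c''$ with
$$c+c'+c''=2\cdot\mathbf 1,$$
and $G$ is the subset of $H$ on which any two of them are integral. By (1), each has at least two nonzero entries once $D_m>2$.

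Three vertices of the simplex map to the corners of the triangle. The other two must therefore map either to distinct midpoints of sides, or to a midpoint and the opposite corner. In both cases two of the vectors, say $c$ and $c'$, have disjoint supports $I$ and $I'$ of two elements each. Consider the nonempty relatively open set
$$\{x\in G:\ x>0\text{ on }I,\quad x<0\text{ on }I',\quad c\cdot x=1,\quad c'\cdot x=-1\}.$$
For $x$ in this set $\sum x_i^-=\sum x_i^+\le1$, whatever the sign of the fifth coordinate. Suppose that $w=y+x^->0$ with $y\in G$. Then $c\cdot w$ and $c'\cdot w$ are positive integers and $c''\cdot w>0$, although the three numbers add up to $2\sum x_i^-\le2$. This is impossible.

Every point of $L_m$ in the set is therefore a possible neighbor. Lemma 3.3(b) gives the last contradiction, and Theorem 5.1 follows.

## 6 Examples

Both of our examples use the following lattice. Let $t\geq2$ be an integer, let $D$ be a prime between $t^r$ and $2t^r$, and put
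$$\Lambda_r=\mathbb Z^r+\mathbb Z\,(1,t,\dots,t^{r-1})/D .$$
Each string of $r$ digits begins the base $t$ expansion of one or two of the fractions $h/D$ in $[0,1)$. Consequently, every half-open cube of the grid of side $1/t$ contains one or two points of $\Lambda_r$.

We first show that emptiness cannot be omitted from our theorems. Take $r=n$ and
$$a=(t,\ t^2,\ \dots,\ t^{n-1},\ D+1-t-\dots-t^{n-1}).$$
This vector is positive and satisfies Assumption 1.1. In the coordinates $(y_0,-y_1,\dots,-y_{n-1})$, the lattice $L$ is $\Lambda_n$. A body $\{y\in H:y+b\geq0\}$ with no interior lattice point therefore has diameter at most $C/t$. Only $C$ lattice points are this close to the origin, so $|N(a)|\le C$ for every $t$.

The second example shows that positivity cannot be omitted from Theorem 3.1, and that Theorem 5.1 extends to no higher dimension.

**Theorem 6.1.** *For each $n\ge5$ there are integer vectors $a$ satisfying Assumption 1.1, with $D$ arbitrarily large and $\Delta(a)$ empty, such that*
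$$|N(a)|\le\begin{cases}CD^{4/(n+1)}&\text{if } n \text{ is odd},\\ CD^{6/(n+2)}&\text{if } n\text{ is even}.\end{cases}$$

Put $m=\lfloor(n+1)/2\rfloor$ and $r=n+1-m$, and write the coordinates of $\mathbb R^{n+1}$ as $(u_1,\dots,u_m,z_1,\dots,z_r)$. Give the index $l$ the *type* $\tau(l)=\min(l,m)$, and define vectors $c^1,\dots,c^m$ by
$$c^i\cdot(u,z)=(m-1)u_i+\sum_{\tau(l)\ne i}z_l .$$
Their sum is $(m-1)\mathbf 1$. For $s\in\mathbb R^r$, let $\Phi(s)$ be the vector with
$$z=(m-1)s,\qquad u_i=-\sum_{\tau(l)\ne i}s_l .$$
Every $c^i$ vanishes on $\Phi(s)$, so $\Phi(s)\in H$. Take $t\ge m$ and set $L=E+\Phi(\Lambda_r)$.

The entries of $\Phi(1,t,\dots,t^{r-1})$ are nonzero and smaller than $D$ in absolute value. Thus $L/E$ is cyclic of order $D$, and (1) holds. Number the coordinates from $0$ to $n$, choose $y\in L$ with $y_0=1/D$, and put
$$a_1=D(1-y_1),\qquad a_j=-Dy_j\quad(j\ge2).$$
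Then $\sum a_j=D+1$, Assumption 1.1 holds, and the lattice associated with $a$ is $L$.

For any $y\in L$, the $m$ integers $c^i\cdot(y+e_0)$ add up to $m-1$. They cannot all be positive, so the simplex has no interior lattice point. By (1), its boundary lattice points are vertices. Hence $\Delta(a)$ is empty.

It remains to count neighbors. Given any $b$, we can choose $s\in\Lambda_r$ so that all the $z$-coordinates of $\Phi(s)+b$ lie in $(0,2m/t]$. If $c^i\cdot b>2mr/t$ for every $i$, the $u$-coordinates are positive as well, and $b$ is not free.

For a possible neighbor $x$, both $x^-$ and $x^+$ are free. There are therefore indices $i$ and $j$ with
$$c^i\cdot x^-\le C/t,\qquad c^j\cdot x^+\le C/t .$$
It follows that the coordinates of $x$ satisfy $|z_l|\le C/t$ whenever $\tau(l)\ne i,j$. There are at least $m-2$ such indices $l$.

Modulo one, the $z$-coordinates of $x$ are $\xi,t\xi,\dots,t^{r-1}\xi$, where $\xi\in[0,1)$ is a multiple of $1/D$ that determines the class of $x$. The inequality $|z_l|\le C/t$ leaves a bounded number of choices for the $l$th digit of $\xi$. At most $Ct^{r-m+2}$ classes can therefore contain a possible neighbor. By Lemma 2.1,
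$$|N(a)|\le CD^{(r-m+2)/r},$$
which is the bound stated in Theorem 6.1.

For empty simplices with unimodular facets, the best exponent in Theorem 4.1 is thus $1$ in dimensions three and four. In every higher dimension it lies between $(n+1)^{-3n}$ and $6/(n+2)$. Its exact rate of decrease remains open.
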